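# Where Expectation Propagation Stops Self-Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-averaging expectation propagation (EP) replaces the cavity variances of EP by one number computed from an R-transform. We determine how far this replacement extends when either the prior or the likelihood is Gaussian. The coupling matrix is orthogonally invariant, has no outliers, and satisfies a mild condition at its lower spectral edge. We treat simultaneously all fixed points whose marginal variances have a limit law and are uniformly integrable together with their logarithms.

If the EP covariance has no eigenvalue of the order of the dimension, the cavity variances obey an explicit law. Up to the Almeida–Thouless line this law is the self-averaging value. Beyond the line, each cavity variance is a strictly increasing function of the marginal variance at its own site. If the covariance does have such an eigenvalue, self-averaging fails. This second result assumes finitely many types of factors, a data term with bounded density, and mild integrability conditions. It applies to the noisy linear model with measurement ratio above one. For that model, with an iid Gaussian matrix and a binary signal, the fixed points of largest EP evidence do not self-average once the assumed noise variance is small enough.

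## I. Introduction

Expectation propagation [1], [2] approximates a posterior distribution by a multivariate Gaussian whose marginal means and variances are fitted site by site. The fit requires one cavity variance for each site, and computing these takes a matrix inversion.

Çakmak, Opper, Fleury and Winther [3] proposed to avoid the inversion in large random systems. They derived a log-determinant formula from asymptotic freeness and differentiated it heuristically, concluding that all cavity variances tend to one constant. They also derived an Almeida–Thouless (AT) line [4], on which a susceptibility diverges. This leaves open what EP does on the far side of that line, and whether a better argument could prove self-averaging there.

Çakmak and Opper [5] later derived self-averaging from freeness hypotheses. Their argument identifies the limiting normalized trace of the covariance with the inverse moment of the limiting spectrum of the precision matrix. It therefore needs the smallest eigenvalues to be negligible. The local law of [6] concerns diagonal matrices independent of the couplings, whereas those of EP depend on them. High-temperature expansions support the equivalence of EP with its scalar version in replica-symmetric phases [7]. State evolution describes finitely many iterations of the scalar version [8] or of a regularized diagonal version [9]. For the Sherrington–Kirkpatrick model, [10] shows that the AT line is where the Hessian of the Thouless–Anderson–Palmer free energy loses its bulk gap, and that diagonals depending on the couplings can create outliers.

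In this paper we allow the EP precision matrix to be arbitrarily close to singular. Under the assumptions summarized in the abstract, we prove three results.

1. Without a macroscopic covariance eigenvalue, the cavity variances follow an explicit law on both sides of the AT line (Theorem 1). The factors and the data are arbitrary.
2. For finitely many types of factors and a smooth data term, self-averaging excludes a macroscopic eigenvalue. It therefore forces the AT condition, unless all marginal variances coincide asymptotically (Theorem 2).
3. In the binary linear model with sufficiently underestimated noise, self-averaging fails at the fixed point that EP itself ranks highest (Theorem 3).

We know of no earlier limit law for unequal variances beyond the line, and no earlier proof that the AT condition is necessary.

The mechanism is a condensation of variance onto the lowest modes. For equal variances it is familiar from the spherical model [11] and from vector spin glasses [12]. Our proof of Theorem 1 borrows the rescaling of a trial matrix to a prescribed diagonal from Montanari and Sen [13]. From Jekel, Sandhu and Shi [14], who treat Gaussian couplings, it borrows two ideas: the diagonal profile of the edge modes, and concentration uniformly over diagonal matrices. The proof of Theorem 2 balances nets against small-ball probabilities, in the tradition of [15].

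Sections II and III give the model and the EP equations. Section IV states the general results, Section V gives two examples, and Section VI concludes. The proofs are in the Appendix.

*Notations.* Vectors in $\mathbb R^n$ are identified with diagonal matrices, and scalars with constant vectors. We write $\langle a\rangle=n^{-1}\sum_i a_i$. The Euclidean and $\ell^1$ norms are $|a|$ and $|a|_1$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The $i$th row of $Y$ is $Y_i$, and $\Pi_{\mathcal S}$ is the orthogonal projection onto a subspace or coordinate set $\mathcal S$.

We write $a\approx_\epsilon a'$ if $|a_i-a_i'|\le\epsilon$ for all but at most $\epsilon n$ indices. We write $a\simeq a'$ if, for every $\epsilon>0$, this holds for all large $n$. Sequences may run along any infinite set of dimensions.

## II. The System Model

We consider posteriors on $\mathbb R^n$ of the form
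$$
p({\rm d}s)\propto \exp\Big(-\tfrac12 s^\top Js+b^\top s\Big)\prod_{i=1}^n f_i({\rm d}s_i). \tag{1}
$$
The observation model of [3] has an $N\times K$ matrix $H$, a separable prior on $x$, and a separable likelihood on $z=Hx$. It reduces to (1) in two cases.

- For a Gaussian likelihood of variance $\sigma^2$ and any prior, take $s=x$, $J=H^\top H/\sigma^2$ and $b=H^\top y/\sigma^2$.
- For a standard Gaussian prior, any likelihood and invertible $HH^\top$, take $s=z$, $J=(HH^\top)^{-1}$ and $b=0$.

**Assumption 1.** The matrix $J$ has Haar orthogonal eigenvectors, independent of its eigenvalues. Almost surely, its eigenvalue distribution converges to a compactly supported law $\nu$ that is not a point mass, and the largest distance from an eigenvalue to $\operatorname{supp}\nu$ tends to zero. With $\ell=\min\operatorname{supp}\nu$,
$$
\int (x-\ell)^{-2}\,\nu({\rm d}x)=\infty. \tag{2}
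$$

Condition (2) holds at an atom and at a square-root edge. The assumption thus covers $H^\top H$ for iid Gaussian $H$ of any aspect ratio, and for Haar row-orthogonal $H$ with $\lim N/K\in(0,1)$.

The next assumption is needed only for Theorem 2.

**Assumption 2.** The $f_i$ are taken, in any manner, from a fixed finite list of measures that are not point masses. There is a constant $C$ such that, almost surely for large $n$, the conditional law of $b$ given $J$ has a density bounded by $C^n$.

This holds for the linear model with an iid prior and Gaussian noise whenever $H^\top H$ is bounded below, for example for iid Gaussian $H$ with $\lim N/K>1$. In any model, the density bound holds after adding an arbitrarily weak, fixed Gaussian side observation of $s$.

## III. Expectation Propagation

### A. The Fixed-Point Equations

A fixed point consists of vectors $\Lambda,V,\rho,m,\chi$ satisfying
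$$
\Sigma=(\Lambda+J)^{-1}\succ0,\qquad \chi_i=\Sigma_{ii}=\frac1{\Lambda_i+V_i}, \tag{3}
$$
$$
\rho=b-Jm+Vm. \tag{4}
$$
Here $m_i$ and $\chi_i$ must be the mean and variance of the tilted law proportional to $e^{-V_is^2/2+\rho_is}f_i({\rm d}s)$. Following [3], we call the $V_i$ *cavity variances*, although they enter as precisions.

For every positive vector $\chi$, equation (3) has exactly one solution [16]. It is the minimizer of the strictly convex and coercive function $\sum_i\Lambda_i\chi_i-\ln\det(\Lambda+J)$.

### B. Regular and Self-Averaging Sequences

A sequence of solutions of (3) is *regular* if two conditions hold:

- the empirical law of the $\chi_i$ converges to the law of a random variable $\bar\chi>0$;
- $\chi_i+|\ln\chi_i|$ is uniformly integrable under these empirical laws.

Regularity places no lower bound on the spectrum of $\Lambda+J$ beyond what $\operatorname{tr}\Sigma=O(n)$ implies.

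A sequence *self-averages* if $V\simeq v$ for a real constant $v$. Under Assumption 2, we call $v$ *admissible* if some $v'<v$ satisfies $\int e^{-v's^2/2}f({\rm d}s)<\infty$ for every $f$ in the list. Every $v>0$ is admissible for probability measures, and every real $v$ is admissible for compactly supported ones.

## IV. Random Matrix Theory and Asymptotic Results

### A. The R-Transform and the AT Line

For $\lambda>-\ell$ put
$$
G(\lambda)=\int\frac{\nu({\rm d}x)}{x+\lambda},\qquad G_2(\lambda)=\int\frac{\nu({\rm d}x)}{(x+\lambda)^2},\qquad G_*=\lim_{\lambda\downarrow-\ell}G(\lambda).
$$
At $t=G(\lambda)$, the R-transform of $\nu$ and its derivative are
$$
{\rm R}(-t)=\frac1t-\lambda,\qquad {\rm R}'(-t)=\frac1{t^2}-\frac1{G_2(\lambda)}.
$$
If $G_*<\infty$, both extend continuously to $t=G_*$, and (2) gives ${\rm R}'(-G_*)=G_*^{-2}$.

For a positive integrable random variable $g$, define
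$$
\mathcal A(g)=\mathsf E[g^2]\,{\rm R}'(-\mathsf Eg)\quad\text{if }\mathsf Eg\le G_*,
$$
and $\mathcal A(g)=\infty$ otherwise. The *AT condition* is $\mathcal A(\bar\chi)\le1$. Equality is the AT line of [3], and the self-averaging value of [3] is ${\rm R}(-\mathsf E\bar\chi)$.

For $a\ge0$ and $x>0$, let $g_a(x)$ be the positive root of $g+ag^2=x$.

**Lemma 1.** *There is a smallest $c\ge0$ with $\mathcal A(g_c(\bar\chi))\le1$. We have $\mathcal A(g_a(\bar\chi))<1$ for all $a>c$, and $\mathcal A(g_c(\bar\chi))=1$ if $c>0$.*

*Proof:* See Appendix A.

In particular, $c=0$ exactly when the AT condition holds.

### B. The Law of the Cavity Variances

**Theorem 1.** *Under Assumption 1, almost surely, every regular sequence of solutions of (3) with $\|\Sigma\|=o(n)$ satisfies*
$$
V_i\simeq {\rm R}\big(-\mathsf E\,g_c(\bar\chi)\big)-\frac{2c}{1+\sqrt{1+4c\chi_i}}. \tag{5}
$$
*For a given regular sequence with deterministic $\chi$, (5) holds almost surely without the condition on $\|\Sigma\|$.*

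*Proof:* See Appendix B.

In the first statement the solutions may depend on $J$ in any way. Since $\operatorname{tr}\Sigma=O(n)$, the condition $\|\Sigma\|=o(n)$ is equivalent to $n^{-2}\sum_{i,j}\Sigma_{ij}^2\to0$. This is the weak-correlation premise of the cavity method.

The proof splits each variance as $\chi_i=g_i+cg_i^2$. The first part is the diagonal of a free resolvent, which cannot be pushed past the AT line. The second part is supplied by the modes at the spectral edge. Evaluating (5) requires two scalars and no matrix inversion.

### C. Necessity of the AT Condition

Theorem 1 leaves open whether a few eigenvalues of order $n$ could restore self-averaging. The next result shows that they cannot.

**Theorem 2.** *Under Assumptions 1 and 2, the following holds almost surely for every regular sequence of EP fixed points with $|m|^2+|b|^2=O(n)$. If $V\simeq v$ for an admissible $v$, then*

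1. *$\|\Sigma\|=o(n)$, and*
2. *either $\mathcal A(\bar\chi)\le1$, in which case $v={\rm R}(-\mathsf E\bar\chi)$, or $\bar\chi$ is constant.*

*Conversely, if $\|\Sigma\|=o(n)$ and either $\mathcal A(\bar\chi)\le1$ or $\bar\chi$ is constant, then the sequence self-averages.*

*Proof:* See Appendix C.

## V. Two Examples

In this section $H$ has iid $\mathcal N(0,1/K)$ entries, $N/K\to\alpha>1$ and $n=K$. For $J=H^\top H/\sigma^2$ we have
$$
{\rm R}(-t)=\frac{\alpha}{\sigma^2+t},\qquad G_*=\frac{\sigma^2}{\sqrt\alpha-1}.
$$

### A. An Exactly Solvable Fixed Point

Let $b=0$, and let $f_i$ be uniform on $\{\pm a_i\}$ with deterministic $a_i>0$. Then $m=\rho=0$ and $\chi_i=a_i^2$ give an EP fixed point. Hence (5) is attained by actual fixed points for every regular variance profile.

Take $\sigma=1$ and $\alpha=9/5$, with $a_i^2=2$ on half of the sites and $a_i^2=12$ on the rest. Then $g_1(2)=1$, $g_1(12)=3$ and
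$$
\mathcal A(g_1(\bar\chi))=\frac95\cdot\frac{5}{(1+2)^2}=1.
$$
Thus $c=1$, and the cavity variances tend to $1/10$ on the first half and to $7/20$ on the second. Self-averaging EP assigns $9/40$ to both.

Here $\Lambda$ agrees, in the sense of $\simeq$, with a deterministic diagonal matrix with entries $2/5$ and $-4/15$. That matrix is asymptotically free of $J$, so the failure is not caused by a lack of freeness.

### B. The Binary Linear Model

The second example has identical priors and no sign symmetry. Let $y=Hx^0+\sigma_0\varepsilon$, where $x^0$ is uniform on $\{\pm1\}^K$, $\varepsilon$ is standard Gaussian, and $H,x^0,\varepsilon$ are independent. EP uses the correct prior and an assumed noise variance $\sigma^2$.

Up to a constant, the EP approximation of the log-evidence [17] is the value at the fixed point of
$$
\mathcal F(m,Q)=\sum_i\mathsf h(m_i)+\tfrac12\ln\det Q+b^\top m-\tfrac12\operatorname{tr}J(mm^\top+\Sigma). \tag{6}
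$$
Here $\mathsf h(m_i)$ is the entropy of a sign with mean $m_i$, $Q$ is a correlation matrix, $\chi_i=1-m_i^2$, and $\Sigma=\chi^{1/2}Q\chi^{1/2}$.

**Theorem 3.** *The maximum of $\mathcal F$ is attained, and every maximizer is an EP fixed point. For all $\alpha>1$ and $\sigma_0>0$ there is $\sigma_*>0$ with the following property. For each fixed $\sigma\in(0,\sigma_*)$, almost surely, no sequence of maximizers self-averages.*

*Proof:* See Appendix D.

## VI. Summary and Outlook

Under our assumptions, the self-averaging proposed in [3] holds up to and including the AT line for weakly correlated fixed points. Unless the marginal variances are asymptotically equal, it holds no further, and (5) takes its place.

We have not treated models in which both the prior and the likelihood are non-Gaussian. For compressed sensing with $N<K$ and no side observation, Theorem 1 applies but Assumption 2 fails, so a self-averaging fixed point with a macroscopic eigenvalue is not excluded there. Finally, our results concern fixed points. Whether an iteration based on (5) converges is open.

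## Appendix

### A. Preliminaries

We condition on the eigenvalues of $J$ and fix $L$ with $\|J\|\le L$ for large $n$. Then $|{\rm R}(-t)|\le L$, because $1/t$ is a harmonic mean of $x+\lambda$. The eigenvector matrix may be taken Haar on $SO(n)$. We write $\mathbf j$ for an element with law $\nu$ that is free from the other variables considered.

We use three known facts.

**(F1)** If $F$ is $\kappa$-Lipschitz on $SO(n)$ in Frobenius norm, then $\mathsf P(|F-\mathsf EF|\ge s)\le2e^{-c_0ns^2/\kappa^2}$ for a universal $c_0>0$ [18, Theorem 4.4.27].

**(F2)** Call a sequence of diagonal matrices $D$ *simple* if its entries lie in a fixed finite set and each value has a positive limiting frequency. Let $\mathbf d$ be the limit variable. For deterministic simple $D$, almost surely, $D$ and $J$ are asymptotically free and $\lambda_{\min}(D+J)\to\min\operatorname{spec}(\mathbf d+\mathbf j)$. This is strong asymptotic freeness [19]; see [20, Proposition D.3] for the orthogonal group.

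**(F3)** If $\Phi$ and $\Psi$ are bounded, free and centered, the spectral radius of $\Phi\Psi$ is the product of their $L^2$ norms [21, Proposition 4.1].

*Proof of Lemma 1.* For $t=\mathsf Eg=G(\lambda)<G_*$, set $p=\mathsf Eg^2/t^2-1$ and $q=G_2(\lambda)/t^2-1$. Then
$$
1-\mathcal A(g)=\frac{1-pq}{1+q}. \tag{7}
$$
By the Cauchy–Schwarz inequality, $q$ is strictly decreasing in $\lambda$, hence strictly increasing in $t$.

Consider a family of variables evolving by $\partial_a\ln g=\psi_a(g)$, with $\psi_a$ negative and non-increasing. Then $t$ strictly decreases, and Chebyshev's association inequality gives
$$
\partial_a\ln(1+p)=2\,\frac{\mathsf E[g^2\psi_a(g)]}{\mathsf Eg^2}-2\,\frac{\mathsf E[g\psi_a(g)]}{\mathsf Eg}\le0.
$$
By (7), once $\mathcal A\le1$ along such a family, $\mathcal A<1$ afterwards. This includes a start at $t=G_*$, where $\mathcal A=1+p$ and so $p=0$.

The family $g_a(\bar\chi)$ has $\psi_a(g)=-g/(1+2ag)$. For large $a$ we have $\mathcal A<1$, since $\mathsf Eg_a^2\le\mathsf E\bar\chi/a$ and ${\rm R}'$ is bounded near zero. The infimum $c$ is attained, by monotone convergence. If $c>0$ and $\mathcal A(g_c)<1$, then $\mathsf Eg_c<G_*$, and continuity contradicts the minimality of $c$. ∎

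**Lemma 2.** *Let $g>0$ take finitely many values, with $\mathcal A(g)<1$. Then $\mathbf p=1/g-{\rm R}(-\mathsf Eg)+\mathbf j$ is positive and invertible, and*
$$
\mathsf E[\mathbf p^{-1}\mid g]=g,\qquad \mathsf E[\mathbf p^{-2}\mid g]=\frac{g^2}{1-\mathcal A(g)}.
$$

*Proof.* We use the resolvent factorization of Haagerup and Lehner; see [22]. With $t=\mathsf Eg=G(\lambda)$, the elements $\Phi=g/t-1$ and $\Psi=(\mathbf j+\lambda)^{-1}/t-1$ are centered, and
$$
t\,\mathbf p=(1+\Phi)^{-1}(1-\Phi\Psi)(1+\Psi)^{-1}.
$$
By (F3) and (7), $\Phi\Psi$ has spectral radius $\sqrt{pq}<1$. Hence
$$
\mathbf p^{-1}=t(1+\Psi)\sum_{k\ge0}(\Phi\Psi)^k(1+\Phi).
$$
By freeness, every alternating word containing $\Psi$ is orthogonal to all functions of $g$. This gives $\mathsf E[\mathbf p^{-1}\mid g]=t(1+\Phi)=g$.

By the monotonicity just proved, the same argument applies to $g^{(s)}=g/(1+sg)$ for every $s\ge0$. The corresponding element is $\mathbf p+z(s)$, where
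$$
z(s)=s+{\rm R}(-\mathsf Eg)-{\rm R}(-\mathsf Eg^{(s)}),\qquad z'(s)=1-\mathcal A(g^{(s)})>0.
$$
As $z(s)$ runs through $[0,\infty)$, $\mathbf p$ has no spectrum in $(-\infty,0]$. Differentiating $\mathsf E[(\mathbf p+z(s))^{-1}\mid g]=g^{(s)}$ at $s=0$ gives the second formula. ∎

Let $h$ be Lipschitz and let $D$ be any deterministic diagonal matrix. For a diagonal sign matrix $S$, the function $\operatorname{tr}Sh(D+J)$ is $O(\sqrt n)$-Lipschitz in the eigenvectors of $J$. By (F1) and a union bound over $S$,
$$
\mathsf P\Big(\sum_i\big|h(D+J)_{ii}-\mathsf Eh(D+J)_{ii}\big|\ge\delta n\Big)\le2^{n+1}e^{-c_h\delta^2n^2}, \tag{8}
$$
where $c_h>0$ does not depend on $D$. By permutation invariance, $\mathsf Eh(D+J)_{ii}$ is constant on each level set of $D$.

**Lemma 3.** *Almost surely, the following hold for all simple sequences $D$, including those that depend on $J$.*

*(a) For continuous $h$, $h(D+J)_{ii}\simeq\mathsf E[h(\mathbf d+\mathbf j)\mid\mathbf d=D_i]$.*

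*(b) For $e'<\min\operatorname{spec}(\mathbf d+\mathbf j)$, the number of eigenvalues of $D+J$ below $e'$ is bounded in $n$.*

*Proof.* Fix an integer $M$ and a rational $\delta\in(0,1)$. The diagonal matrices of norm at most $M$ have a $\delta$-net of size $(3M/\delta)^n$ in operator norm. Bound (8) is summable over this net and over $n$. Apply it to a countable dense set of Lipschitz functions $h$, and identify the expectations by (F2). This proves (a).

Let $F_k(D)$ be the average of the $k$ smallest eigenvalues of $D+J$. It is $2L/\sqrt k$-Lipschitz in the eigenvectors, and $1$-Lipschitz in $D$. For large $k=k(M,\delta)$, (F1) is summable over the net. Thus, almost surely for large $n$,
$$
F_k(D)\ge\mathsf EF_k(D)-3\delta\quad\text{for all }\|D\|\le M,
$$
where the expectation is taken at fixed $D$. The $k$th eigenvalue is at least $F_k(D)$, and $\liminf\mathsf EF_k(D)\ge\min\operatorname{spec}(\mathbf d+\mathbf j)$ by (F2). This proves (b). ∎

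### B. Derivation of Theorem 1

*A trial precision.* Fix $a>c$ and a large $r$. Define a step function $\hat\chi(x)$ by clipping $x$ to $[1/r,r]$ and rounding with error at most $r^{-2}$. Choose the jumps away from the atoms of $\bar\chi$. Replace any value of probability zero by one of positive probability.

Put $\hat g=g_a\circ\hat\chi$. Inside expectations, these functions are evaluated at $\bar\chi$. Almost surely,
$$
\tfrac12\min(\bar\chi,1)\le\hat\chi\le2\max(\bar\chi,1),\qquad \hat g^2\le\hat\chi/a,\qquad 1/\hat g\le1/\hat\chi+a. \tag{9}
$$
By dominated convergence and Lemma 1, $\mathcal A(\hat g)<1$ for large $r$. Set $\hat w={\rm R}(-\mathsf E\hat g)$ and $D_i=1/\hat g(\chi_i)-\hat w$. The sequence $D$ is simple, and $e=\min\operatorname{spec}(\mathbf d+\mathbf j)>0$ by Lemma 2.

Obtain $\tilde P=D+J+\Delta$ by raising all eigenvalues of $D+J$ below $\min(e/2,1)$ to that value. Then $\Delta\succeq0$ and $\|\Delta\|\le2L+1$. By Lemma 3(b), $\Delta$ has bounded rank, so $\|\Sigma\|=o(n)$ gives
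$$
\operatorname{tr}(\Delta\Sigma)=o(n). \tag{10}
$$
This is the only use of the condition on $\|\Sigma\|$. If $\chi$ is deterministic, then $\Delta=0$ eventually by (F2), and (10) holds without it.

We now bound from both sides the divergence
$$
\mathcal K=\operatorname{tr}(\tilde P\Sigma)-n-\ln\det(\tilde P\Sigma).
$$

*Upper bound.* Let $\kappa=a(1-\mathcal A(\hat g))$ and $X=\tilde P^{-1}+\kappa\tilde P^{-2}$. The $X_{ii}$ are bounded away from zero and infinity. By Lemmas 2 and 3(a),
$$
X_{ii}\simeq\hat g(\chi_i)+a\hat g(\chi_i)^2=\hat\chi(\chi_i).
$$
Let $S$ be diagonal with $S_i=(\chi_i/X_{ii})^{1/2}$, so that $SXS$ has diagonal $\chi$. The convex function $\Sigma'\mapsto\operatorname{tr}(J\Sigma')-\ln\det\Sigma'$ has the diagonal gradient $-\Lambda$ at $\Sigma$. Hence $\Sigma$ minimizes it among matrices with diagonal $\chi$. Using $X\succeq\tilde P^{-1}$, we get
$$
\operatorname{tr}(J\Sigma)-\ln\det\Sigma\le\operatorname{tr}(JSXS)+\ln\det\tilde P+\sum_i\ln\frac{X_{ii}}{\chi_i}.
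$$
Moreover,
$$
\operatorname{tr}(JX)\le n+\kappa\operatorname{tr}\tilde P^{-1}-\sum_iD_iX_{ii},
$$
$$
|\operatorname{tr}J(SXS-X)|\le L\,\|(S-1)X^{1/2}\|_F\big(\|SX^{1/2}\|_F+\|X^{1/2}\|_F\big),
$$
and $\|(S-1)X^{1/2}\|_F^2\le\sum_i|\chi_i-X_{ii}|$. With (10) and regularity, these inequalities yield
$$
\begin{aligned}
\limsup_n\frac{\mathcal K}n\le{}&\mathsf E\big[(1/\hat g-\hat w)(\bar\chi-\hat\chi)\big]+\mathsf E\ln\frac{\hat\chi}{\bar\chi}+\kappa\,\mathsf E\hat g\\
&+L\sqrt{\mathsf E|\bar\chi-\hat\chi|}\,\big(\sqrt{\mathsf E\bar\chi}+\sqrt{\mathsf E\hat\chi}\big).
\end{aligned} \tag{11}
$$
By (9), the right side tends to $a(1-\mathcal A(g_a))\,\mathsf Eg_a$ as $r\to\infty$. By Lemma 1, this tends to zero as $a\downarrow c$.

*Lower bound.* Let $P=\Lambda+J$ and $P_s=(1-s)P+s\tilde P$. Taylor's formula for $-\ln\det$ gives
$$
\mathcal K=\int_0^1(1-s)\operatorname{tr}\big[P_s^{-1}(\tilde P-P)P_s^{-1}(\tilde P-P)\big]\,{\rm d}s.
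$$
Put $\tilde D_i=D_i+\Delta_{ii}$ and $L'=3L+1$. Then $P_s\preceq(1-s)\Lambda+s\tilde D+L'$. Replacing $P_s$ by this diagonal bound decreases the trace. So does then discarding the off-diagonal entries of $\tilde P-P$. Integrating, we obtain
$$
\mathcal K\ge\sum_i\varphi\Big(\frac{\tilde D_i+L'}{\Lambda_i+L'}\Big),\qquad\varphi(x)=x-1-\ln x. \tag{12}
$$

*Conclusion.* Since $\operatorname{tr}\Delta=O(1)$, we have $\tilde D\simeq D$. As $r\to\infty$ and then $a\downarrow c$, the variable $1/\hat g-\hat w$ tends in probability to $1/g_c(\bar\chi)-w$, where $w={\rm R}(-\mathsf Eg_c(\bar\chi))$. The function $\varphi$ is bounded away from zero outside each neighborhood of $1$. So (11) and (12) give
$$
\Lambda_i\simeq 1/g_c(\chi_i)-w.
$$
Finally, $V_i=1/\chi_i-\Lambda_i$, and
$$
\frac1{g_c(x)}-\frac1x=\frac{c}{1+cg_c(x)}=\frac{2c}{1+\sqrt{1+4cx}}.
$$
This proves (5). ∎

### C. Derivation of Theorem 2

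Self-averaging makes $\chi$ nearly constant on the level sets of $\Lambda$. Rotations within these sets preserve the law of $J$, but they make the squared entries of a macroscopic eigenvector fluctuate. Lemmas 4 and 5 turn this conflict into a probability smaller than any exponential. We then show that (4) leaves only exponentially many candidates for $\Lambda$ on average, at a rate independent of the accuracy.

Call a subspace $\mathcal S\subset\mathbb R^r$ *$(M,\eta)$-bad* if $\dim\mathcal S\le\eta r$ and there are a matrix $Y$ with $r$ rows and a number $t\in[0,M]$ such that
$$
\|(1-\Pi_{\mathcal S})Y\|_F^2\le\eta r,\qquad\|Y\|^2\ge r/M,\qquad\sum_i\big||Y_i|^2-t\big|\le\eta r.
$$

**Lemma 4.** *For all $M,A\ge1$ there is $\eta>0$ with the following property. For large $r$, any subspace $\mathcal S_0$ and Haar $U\in SO(r)$, the probability that $U\mathcal S_0$ is $(M,\eta)$-bad is at most $e^{-Ar}$.*

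*Proof.* We will choose a small $\theta$, then a large integer $k$, and then $\eta\le\theta^2$. Constants in $O(\cdot)$ depend only on $M$.

Suppose that $\mathcal S=U\mathcal S_0$ is bad, and put $C=\Pi_{\mathcal S}YY^\top\Pi_{\mathcal S}$. Then
$$
\operatorname{tr}C\le2Mr,\qquad\|C\|\ge r/(2M),\qquad\sum_i|C_{ii}-t|=O(\theta)r.
$$
Write $C=FF^\top+C'$, where $F\in\mathbb R^{r\times k}$ carries the $k$ largest eigenvalues. The matrix $kC'/(2Mr)$ has eigenvalues in $[0,1]$ and trace at most $k$. It is therefore a convex combination of projections of rank at most $k$ with range in $\mathcal S$. Consequently one of two events occurs:

- **(I)** Some such projection $\Pi$ has $\sum_i|\Pi_{ii}-\operatorname{tr}\Pi/r|>\theta k$.
- **(II)** For some $t'=O(1)$, we have $\sum_i\big||F_i|^2-t'\big|=O(\theta)r$.

Pull $\Pi$ and $F$ back to $\mathcal S_0$. Discretize $\Pi$ to accuracy $\theta k/4$ in trace norm, $F$ to accuracy $\theta\sqrt r$ in Frobenius norm, and $t'$ to accuracy $\theta$. Take the net points for $F$ within the constraints $\|F\|_F^2\le2Mr$ and $\|F\|^2\ge r/(2M)$. Both nets have size at most $O(1/\theta)^{k\eta r+1}$. It suffices to bound (I), with $\theta k/2$ in place of $\theta k$, and (II) at a fixed net point.

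For (I), let $S$ be a diagonal sign matrix. The function $\operatorname{tr}(SU\Pi U^\top)$ is $2\sqrt k$-Lipschitz and has mean $\operatorname{tr}S\operatorname{tr}\Pi/r$. By (F1) and a union bound over $S$, the probability is at most $2^{r+1}e^{-c_0\theta^2kr/16}$.

For (II), let $F_0$ be the net point and put $Q=F_0^\top F_0/r$. Let $Z$ be a standard Gaussian $r\times k$ matrix. Then $UF_0$ has the law of $Z(Z^\top Z/r)^{-1/2}Q^{1/2}$, and this matrix is independent of $Z^\top Z$. For large $r$, we have $\|(Z^\top Z/r)^{1/2}-1\|\le\theta$ with probability at least $1/2$. The probability of (II) is thus at most twice that of
$$
\sum_i\big||Z_iQ^{1/2}|^2-t'\big|=O(\theta)r.
$$
On this event, at least half of the independent summands are $O(\theta)$. Each $|Z_iQ^{1/2}|^2$ is $\|Q\|$ times a squared standard Gaussian plus an independent term, and $\|Q\|\ge1/(2M)$. So each summand is $O(\theta)$ with probability $O(\sqrt\theta)$. The probability of (II) is therefore at most $2^{r+1}O(\theta)^{r/4}$.

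Choose $\theta$ and then $k$ so that both bounds are at most $e^{-(A+2)r}$. Then choose $\eta$ so that both nets have at most $e^r$ points. ∎

For $d\in\mathbb R^n$, let $\mathcal B(d,M,\epsilon)$ be the event that (3) has a solution with the following properties:

- $\Lambda\approx_\epsilon d$, and $V\approx_\epsilon v$ for some $|v|\le M$;
- $\operatorname{tr}\Sigma\le Mn$;
- for a top eigenvector $u$ of $\Sigma$ with $|u|^2=\|\Sigma\|$, the set $I=\{i:u_i^2\ge1/M,\ \chi_i\le M\}$ has at least $n/M$ elements.

This event depends only on $J$. Since $u_i^2\le\chi_i$, we have $1/M\le\chi_i\le M$ on $I$.

**Lemma 5.** *For all $M,A\ge1$ there is $\epsilon>0$ such that $\sup_d\mathsf P(\mathcal B(d,M,\epsilon))\le e^{-An}$ for large $n$.*

*Proof.* Take $\eta$ from Lemma 4 with parameters $2M^2$ and $4M(A+1)$. Let $\omega>0$ be small in terms of $M$ and $\eta$. Constants in $O(\cdot)$ again depend only on $M$.

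*Scales.* Put $\zeta_0=1$. Given $\zeta_j$, let $h_j(x)=1/\max(|x|,\zeta_j)$. Choose $\delta_j\in(0,\omega\zeta_j]$ so small that
$$
\|h_j(P)-h_j(P')\|_1\le\omega n \tag{13}
$$
whenever $P-P'$ is the sum of a symmetric matrix of norm at most $\delta_j$ and one of rank at most $\delta_jn$. This is possible because $h_j$ is a uniform limit of linear combinations of resolvents, to which the resolvent identity applies. Put $\zeta_{j+1}=\omega\delta_j$, $j_*=\lceil M/\omega\rceil$ and $\epsilon=\zeta_{j_*}$.

Suppose that $\mathcal B(d,M,\epsilon)$ occurs, and let $P=\Lambda+J$. For some $j<j_*$, the reciprocals of the eigenvalues of $P$ in $(\zeta_{j+1},\zeta_j]$ sum to at most $\omega n$. Write $\zeta,\delta,h$ for the objects with this index.

Let $T$ be the set of sites where $|\Lambda_i-d_i|>\epsilon$ or $|V_i-v|>\epsilon$, so that $|T|\le2\omega\delta n$. Round $d$ to $\hat d\in\delta\mathbb Z^n$. Then $|\Lambda_i-\hat d_i|\le\delta$ outside $T$.

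*The low modes.* Put $Y=\Sigma^{1/2}\mathbf 1(P\le\omega\delta)$. Since $\|\Sigma\|\ge n/M^2$, we have $uu^\top\preceq YY^\top$ for large $n$. The matrix $P$ has at most $\omega\delta Mn$ eigenvalues in $(0,\omega\delta]$. By the choice of $j$,
$$
\|\Sigma-YY^\top-h(P)\|_1=O(\omega)n.
$$
Apply (13) with $P'=\hat d+J$, and then (8). Outside an event of probability $e^{-\Omega(n^2)}$, we get
$$
\sum_i\big||Y_i|^2-\chi_i+\bar h_i\big|=O(\omega)n, \tag{14}
$$
where $\bar h_i=\mathsf Eh(\hat d+J)_{ii}\ge0$ is constant on the level sets of $\hat d$.

Let $\mathcal S$ be spanned by the right singular vectors of $\Pi_{T^c}(\hat d+J)$ with singular values at most $\beta=\delta/\sqrt\omega$. Since $\|\Pi_{T^c}(\hat d+J)Y\|_F\le2\delta\|Y\|_F$,
$$
\|(1-\Pi_{\mathcal S})Y\|_F^2\le4\omega Mn. \tag{15}
$$
The vectors $x\in\mathcal S$ with $\Pi_TPx=0$ satisfy $|Px|\le2\beta|x|$, and $2\beta\le\zeta$. Counting the eigenvalues of $P$ up to $2\beta$ gives
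$$
\dim\mathcal S\le|T|+\omega\delta Mn+2\beta\omega n=O(\sqrt\omega)\,\delta n. \tag{16}
$$

*Blocks.* A *block* is a set $B_l=\{i\notin T:\hat d_i=l\}$ with $|l|\le3M$ and $|B_l|\ge\delta n/(100M^2)$. Every $i\in I\setminus T$ has $|\hat d_i|\le3M$, and there are at most $7M/\delta$ such levels. So the blocks contain at least $0.9n/M$ elements of $I$. Hence the blocks in which $I$ has density at least $1/(2M)$ cover at least $0.4n/M$ sites.

For such a block, let $Y^{(l)}$ consist of the rows of $Y$ in $B_l$, and let $\mathcal S_l=\Pi_{B_l}\mathcal S$. Then $\|Y^{(l)}\|^2\ge|B_l|/(2M^2)$, and (16) gives $\dim\mathcal S_l\le\eta|B_l|$. On the block, $1/\chi_i=\Lambda_i+V_i$ varies by $O(\delta)$. Since the block meets $I$, $\chi_i$ lies within $O(\omega)$ of a constant not exceeding $M$.

Now apply Markov's inequality to (14) and (15). After discarding blocks that cover $O(\omega/\eta)n$ sites, every remaining $\mathcal S_l$ is $(2M^2,\eta)$-bad, with witness $Y^{(l)}$. A negative value of $t$ may be replaced by zero. These blocks cover at least $n/(4M)$ sites.

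*Probability.* Fix $j$, $T$ and a family of blocks covering at least $n/(4M)$ sites. Let $U$ act by independent Haar rotations $U_l$ on these blocks, and as the identity elsewhere. It commutes with $\hat d$ and with $\Pi_{T^c}$. Replacing $J$ by $UJU^\top$ preserves its law and replaces each $\mathcal S_l$ by $U_l\mathcal S_l$.

Conditionally on $J$, Lemma 4 shows that all of these subspaces are bad with probability at most $e^{-(A+1)n}$. There are at most $2^n$ sets $T$, and boundedly many choices of $j$ and of the family. A union bound finishes the proof. ∎

*Proof of Theorem 2.* By Theorem 1, it suffices to prove assertion 1. Indeed, the right side of (5) is constant in $\chi_i$ for $c=0$ and strictly increasing for $c>0$. This gives assertion 2 and the converse.

*Candidates.* Fix an integer $M$. For $f$ in the list and admissible $v'\le M-1$, let $m_f(\rho,v')$ be the tilted mean, which increases with $\rho$. The map
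$$
\rho\mapsto\xi=\rho+(M-v')\,m_f(\rho,v')
$$
is an increasing homeomorphism of $\mathbb R$. In the coordinate $\xi$, write $\mu_f(\xi,v')$ for the tilted mean, and $\lambda_f(\xi,v')$ for the reciprocal tilted variance minus $v'$. Both functions are jointly continuous, and $\mu_f$ is $1$-Lipschitz in $\xi$.

Fix a rational mesh $\tau\in(0,1)$ and a rational $v'$ as above. A *candidate* consists of an assignment $(f_i)$ and two vectors $\hat\xi,\hat m\in\tau\mathbb Z^n$, of norm at most $(L+M+2)\sqrt{Mn}$, such that
$$
|\hat m_i-\mu_{f_i}(\hat\xi_i,v')|\le2\tau\quad\text{for all but at most }\kappa n\text{ sites}. \tag{17}
$$
There are $O(1/\tau)^n$ choices of $\hat\xi$, and at most $2^n$ exceptional sets. Each non-exceptional $\hat m_i$ has at most five possible values. The exceptional coordinates together have $O(1/(\tau\sqrt\kappa))^{\kappa n}$ values, and we fix $\kappa=\kappa(M,\tau)>0$ so that this is at most $2^n$. So there are at most $(C_1/\tau)^n$ candidates.

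Call a candidate *realized* if
$$
|b-\hat\xi-(J-M)\hat m|\le(L+M+1)\tau\sqrt n.
$$
By Assumption 2, this has probability at most $(C_2\tau)^n$ given $J$. The constants $C_1,C_2\ge1$ do not depend on $\tau$ or $v'$.

Take $\epsilon=\epsilon(M)$ from Lemma 5 with $A=1+\ln(C_1C_2)$. Attach to each candidate the vector $d_i=\lambda_{f_i}(\hat\xi_i,v')$. The probability that some candidate is realized while $\mathcal B(d,M,\epsilon)$ occurs is at most $e^{-n}$. Almost surely, for each of the countably many triples $(M,\tau,v')$, this happens for only finitely many $n$.

*Contradiction.* Suppose that a sequence as in the theorem has $V\simeq v$, and that $\|\Sigma\|\ge\delta n$ along a subsequence. Since $u_i^2\le\chi_i$, uniform integrability shows that a positive fraction of the sites have $u_i^2\ge\delta/3$ and bounded $\chi_i$. Choose $M$ so that $|I|\ge n/M$, and so that $M$ bounds $|v|+2$, $\langle\chi\rangle$, $|m|^2/n$ and $|b|^2/n$.

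Put $\xi=b-(J-M)m$. By (4), $\xi=\rho+(M-V)m$. At every site where $V_i$ is near $v$, we therefore have
$$
m_i=\mu_{f_i}(\xi_i,V_i),\qquad\Lambda_i=\lambda_{f_i}(\xi_i,V_i).
$$
Round $\xi$ and $m$ to $\hat\xi,\hat m\in\tau\mathbb Z^n$. The $\xi_i$ have bounded mean square, so we may use uniform continuity on compact sets. Taking $\tau$ small, and then $v'$ close to $v$, gives both (17) and $\Lambda\approx_\epsilon d$ for large $n$. This candidate is realized and $\mathcal B(d,M,\epsilon)$ occurs, for infinitely many $n$. That is a contradiction. ∎

### D. Derivation of Theorem 3

*Maximizers are fixed points.* The function $\mathcal F$ is upper semicontinuous on a compact set, so it has a maximizer, and there $Q\succ0$. Suppose that $|m_i|=1$. Changing the sign of row and column $i$ of $Q$ leaves $\mathcal F$ unchanged, so we may assume that the term linear in $\sqrt{\chi_i}$ has a nonnegative coefficient. Moving $m_i$ inward then increases $\mathcal F$, because $\mathsf h$ has infinite slope at $\pm1$. Thus the maximizer is interior.

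Stationarity in the off-diagonal entries of $\Sigma$ says that $\Sigma^{-1}-J$ is diagonal, which gives (3). Stationarity in $m_i$ gives (4) with $\rho_i=\operatorname{artanh}m_i$.

*Regularity.* Since $\chi_i\ge1/(\Lambda_i+J_{ii})$, we have $V_i\le J_{ii}$. As $\rho_i$ and $m_i$ have the same sign,
$$
|\ln\chi_i|\le2|\rho_i|\le2|(b-Jm)_i|+2\|J\|.
$$
The right side has bounded mean square, and $\chi_i\le1$. So every sequence of fixed points has a regular subsequence.

*A relaxation gap.* Put $W=H^\top H$ and $h=H^\top y$. In this section, let $L$ be such that the spectrum of $W$ eventually lies in $[1/L,L]$. Given $(H,x^0)$, we have $h\sim\mathcal N(Wx^0,\sigma_0^2W)$. Define
$$
\mathcal E(m,\Sigma)=h^\top m-\tfrac12\operatorname{tr}W(mm^\top+\Sigma).
$$
Let ${\rm OPT}$ be the maximum of $\mathcal E(s,0)$ over $s\in\{\pm1\}^n$. Let ${\rm SDP}$ be the maximum of $\mathcal E(m,\Sigma)$ over $m$ and $\Sigma\succeq0$ with $\Sigma_{ii}=1-m_i^2$. We claim that, for some $\delta=\delta(\alpha,\sigma_0)>0$, almost surely for large $n$,
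$$
{\rm SDP}\ge{\rm OPT}+\delta n. \tag{18}
$$

For sign vectors $s,s'$, let $e=(s+s')/2$ and $d=(s-s')/2$, and let $S$ be the support of $d$. Then $\mathcal E(e,dd^\top)$ is the average of $\mathcal E(s,0)$ and $\mathcal E(s',0)$. Each pair $(e_i,d_i)$ is a unit vector in the plane. Rotating it by an angle $\pm\tau$ preserves feasibility. When $|h|=O(\sqrt n)$, the best choice of signs increases $\mathcal E$ by at least $\tau\Gamma-O(\tau^2n)$, where
$$
\Gamma=|(Wd)_{S^c}|_1+|(h-We)_S|_1.
$$

We bound $\Gamma$ in two cases.

- If $0<|S|\le n/2$, then $\sqrt n\,(Wd)_{S^c}/|Hd|$ is a standard Gaussian vector, and $|Hd|^2\ge|S|/L$.
- If $|S|>n/2$, then $(h-We)_S$ is conditionally Gaussian with covariance at least $\sigma_0^2/L$.

In either case the Gaussian vector has dimension at least $n/2$. Its $\ell^1$ norm is below $\theta n$ with probability $O(\theta)^{n/2}$. For small $\theta$ this is summable over the $4^n$ pairs. Hence $\Gamma\ge c_1\sqrt{n|S|}$ for all pairs, outside an exponentially unlikely event. Optimizing $\tau$ gives
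$$
{\rm SDP}\ge\tfrac12\big(\mathcal E(s,0)+\mathcal E(s',0)\big)+c_2|S|\quad\text{for all }s,s'. \tag{19}
$$

Now condition on $(H,x^0)$. Let $\zeta$ be an independent uniform sign vector, and put $\epsilon=c_2/2$ and $h'=h+\epsilon\zeta$. Let $s$ and $s'$ be optimal for $h$ and $h'$. Optimality of $s'$ gives $\mathcal E(s',0)\ge{\rm OPT}-2\epsilon|S|$. So (19) gives ${\rm SDP}-{\rm OPT}\ge\epsilon|S|$.

It remains to bound $|S|$ from below. We have $s_i'=\operatorname{sign}(h_i'-\vartheta_i)$ for a threshold $\vartheta_i$ that depends only on the other coordinates of $h'$. Since $s$ is independent of $\zeta$,
$$
2\,\mathsf E|S|\ge\mathsf E\,\zeta^\top(s'-s)=\sum_i\mathsf P(|h_i-\vartheta_i|<\epsilon).
$$
Comparison with a single spin flip gives $|h_i'-\vartheta_i|\le|(h'-Ws')_i|+L$. Hence $\sum_i\mathsf E(h_i-\vartheta_i)^2=O(n)$.

Given $(h_k,\zeta_k)_{k\ne i}$, the variable $h_i-\vartheta_i$ is Gaussian with variance in $[\sigma_0^2/L,\sigma_0^2L]$. By the Jensen and Markov inequalities, its conditional mean is bounded by a constant with probability at least $1/2$, on average over $i$. Therefore $\mathsf E|S|\ge c_3n$, and $\mathsf E({\rm SDP}-{\rm OPT})\ge2\delta n$ for some $\delta>0$. The difference is $2\sqrt n$-Lipschitz in $h$, so Gaussian concentration proves (18).

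*The maximizer violates the AT condition.* Let $\sigma<1$. Take an optimizer of ${\rm SDP}$ and replace its correlation matrix by $(1-\sigma^2)Q+\sigma^2$. This shows that
$$
\max\mathcal F\ge\sigma^{-2}{\rm SDP}-Ln/2+n\ln\sigma.
$$
Rounding $m$ to independent signs shows that $\mathcal E(m,\Sigma)\le{\rm OPT}+Ln\langle\chi\rangle/2$. Since $\det Q\le1$,
$$
\mathcal F(m,Q)\le n\ln2+\sigma^{-2}\big({\rm OPT}+Ln\langle\chi\rangle/2\big).
$$
By (18), for small $\sigma$ every maximizer eventually satisfies
$$
\langle\chi\rangle\ge\frac\delta L>\frac{\sigma^2}{\sqrt\alpha-1}=G_*.
$$
So the AT condition fails along every regular subsequence.

*The variances are not constant.* By Theorem 2, a regular self-averaging subsequence must have constant $\bar\chi$. Then $m\simeq m_0s$ and $\rho\simeq\rho_0s$ for constants $m_0,\rho_0$ and sign vectors $s$. Equation (4) gives
$$
b\simeq(m_0J+\rho_0-vm_0)s.
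$$
Fix rational numbers $a,a'$ and a sign vector $s$. Given $(H,x^0)$, the probability that at least half of the coordinates of $b-(aJ+a')s$ lie in $[-\theta,\theta]$ is at most $2^nO(\theta)^{n/2}$. The implied constant does not depend on $a,a'$. For small fixed $\theta$, this is summable over $s$ and $n$. Choosing $(a,a')$ close to $(m_0,\rho_0-vm_0)$ gives a contradiction. ∎

## References

[1] T. P. Minka, "Expectation propagation for approximate Bayesian inference," *Proc. UAI*, 2001.

[2] M. Opper and O. Winther, "Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling," *Phys. Rev. E*, vol. 64, 056131, 2001.

[3] B. Çakmak, M. Opper, B. H. Fleury and O. Winther, "Self-averaging expectation propagation," arXiv:1608.06602, 2016.

[4] J. R. L. de Almeida and D. J. Thouless, "Stability of the Sherrington–Kirkpatrick solution of a spin glass model," *J. Phys. A*, vol. 11, 1978.

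[5] B. Çakmak and M. Opper, "Expectation propagation for approximate inference: Free probability framework," *Proc. ISIT*, 2018; arXiv:1801.05411.

[6] Z. Bao, L. Erdős and K. Schnelli, "Local law of addition of random matrices on optimal scale," *Commun. Math. Phys.*, vol. 349, 2017.

[7] A. Maillard, L. Foini, A. Lage Castellanos, F. Krzakala, M. Mézard and L. Zdeborová, "High-temperature expansions and message passing algorithms," arXiv:1906.08479, 2019.

[8] S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[9] F. Xiao and D. T. M. Slock, "Gaussian-process dynamics of diagonal expectation propagation under variance-profile Gaussian measurements," arXiv:2606.04531, 2026.

[10] S. Gufler, A. Schertzer and M. A. Schmidt, "On the concavity of the TAP free energy in the SK model," arXiv:2209.08985, 2022.

[11] J. M. Kosterlitz, D. J. Thouless and R. C. Jones, "Spherical model of a spin-glass," *Phys. Rev. Lett.*, vol. 36, 1976.

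[12] T. Aspelmeier and M. A. Moore, "Generalized Bose–Einstein phase transition in large-m component spin glasses," *Phys. Rev. Lett.*, vol. 92, 2004.

[13] A. Montanari and S. Sen, "Semidefinite programs on sparse random graphs and their application to community detection," *Proc. STOC*, 2016.

[14] D. Jekel, J. S. Sandhu and J. Shi, "Potential Hessian ascent: The Sherrington–Kirkpatrick model," arXiv:2408.02360, 2024.

[15] M. Rudelson and R. Vershynin, "No-gaps delocalization for general random matrices," *Geom. Funct. Anal.*, vol. 26, 2016.

[16] A. P. Dempster, "Covariance selection," *Biometrics*, vol. 28, 1972.

[17] M. Opper and O. Winther, "Expectation consistent approximate inference," *J. Mach. Learn. Res.*, vol. 6, 2005.

[18] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[19] B. Collins and C. Male, "The strong asymptotic freeness of Haar and deterministic matrices," *Ann. Sci. Éc. Norm. Supér.*, vol. 47, 2014.

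[20] Y. Zhang, H. C. Ji, R. Venkataramanan and M. Mondelli, "Optimal estimation in orthogonally invariant generalized linear models: Spectral initialization and approximate message passing," arXiv:2602.09240, 2026.

[21] U. Haagerup and F. Larsen, "Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras," *J. Funct. Anal.*, vol. 176, 2000.

[22] F. Lehner, "On the computation of spectra in free probability," *J. Funct. Anal.*, vol. 183, 2001.
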